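\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title[Symbolic Models with Asynchronous Impulses]{Finite Symbolic Models for Impulsive Systems with Asynchronous Impulses}
\author{Claude}
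\date{Autonomous unpublished manuscript}

\begin{abstract}
The known constructions of symbolic models for impulsive systems require each impulse to fall on a sampling instant. We allow real impulse times, constrained by tight bounds $a_j\le t_{i+j}-t_i\le b_j$. This covers range, average and reverse average dwell times, as well as jitter. We consider incrementally stable systems with compact sets of inputs and initial states, whose output records the state and the kind and timing of each event. A model is called complete if it matches every reachable state through approximate alternating simulations in both directions. We prove that finite complete models of every precision exist if and only if the sequences $a$ and $b$ are ultimately periodic up to increments that are multiples of the sampling period. For the dwell-time classes above, this means that the extreme average dwell times, when finite, are rational multiples of that period. Under incremental exponential stability, our model has the fewest possible states up to a factor independent of the precision. It is also approximately bisimilar to the system if there is no upper bound, or if all bounds are rational multiples of the sampling period. In general, a finite complete model can exist when no finite bisimilar one does. A storage-delivery process illustrates the results.
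\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite game, on which controllers for logic specifications can be computed \cite{Tabu}. An alternating simulation relation in one direction allows these controllers to be refined to the original system. If there is also one in the other direction, the model is complete: up to its precision, it loses no controller. Incremental stability \cite{Angeli} has been used to obtain complete models for nonlinear systems \cite{PGT}, for systems with disturbances \cite{PT}, and for switched systems \cite{GPT}. It also bounds the error caused by small delays of periodic switching times \cite{KSH}.

For impulsive systems, the basic result is due to Swikir, Girard and Zamani \cite{SGZ}. They take an incremental Lyapunov function with rate $\kappa_c$ along flows and factor $\kappa_d$ at jumps, which also satisfies a global triangle-type inequality. The dwell times lie in $\{p_1\tau,\ldots,p_2\tau\}$, where $\tau$ is the sampling period. Their main theorem gives an alternating simulation function when $\ln\kappa_d-\kappa_c\tau l<0$ for $l\in\{p_1,p_2\}$, and they observe that the same function works in the opposite direction. The result has since been extended to networks, by small-gain \cite{BSJS} and dissipativity \cite{Diss} arguments. In all three papers the impulses occur at sampling instants, each single dwell time is bounded on both sides, and the Lyapunov conditions treat flows and jumps separately. These restrictions exclude impulses that an environment triggers independently of the controller's clock. They also exclude the average dwell-time classes used in stability theory \cite{HLT}.

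This paper removes these restrictions and finds the exact limit of the method. The impulse times may be real, and they are subject to arbitrary tight bounds $a_j\le t_{i+j}-t_i\le b_j$. The sets of inputs and initial states are compact. The output records the state, whether the last event was an impulse, and its position in the sampling period. Completeness is required at every reachable state. In this setting we prove the following.
\begin{itemize}
\item An incrementally stable impulsive system has finite complete models of every precision \emph{if and only if} $a$ and $b$ are ultimately periodic up to increments in $\tau\N$ (Theorems \ref{thm:main} and \ref{thm:nec}). Its flow and its jump map may both be unstable, and no triangle-type inequality is assumed.
\item The rates $(\kappa_c,\kappa_d)$ guarantee such models if and only if this periodicity holds and the inequality of \cite{SGZ} holds at the two extreme \emph{average} dwell times. For the one-directional conclusion of \cite{SGZ}, the inequality alone suffices (Corollary \ref{cor:rates}).
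\item Under incremental exponential stability, our model has the least number of states among all complete models of the same precision, up to a constant factor (Theorem \ref{thm:size}).
\item The model is bisimilar to the system if $b$ is infinite or all bounds lie in $\tau\Q$. For some other periodic bounds, no countable bisimilar model of precision below $1/2$ exists (Proposition \ref{prop:nobis}).
\end{itemize}
For instance, with $\tau=0.2$, dwell times in $[1,1.4]$ admit finite complete models of every precision, whereas dwell times in $[1,\sqrt2]$ do not, however stable the system is.

Several ingredients come from other areas. Bounds of the above form are the arrival curves of real-time calculus \cite{TCN}. That literature contains their tightening \cite{MA}, the class of ultimately pseudo-periodic curves \cite{BT}, and encodings by timed automata \cite{ALM}. When all bounds are rational, our rounding of time is a variant of the region construction \cite{AD}. The use of simulation equivalence where bisimulation has infinite index goes back to work on rectangular automata \cite{HHK}. The main step here is Lemma \ref{lem:match}, which matches impulse times online and without accumulating error, even if the bounds are irrational.

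\section{Notation and Preliminaries}

\subsection{Notation}
The set $\N$ contains $0$, and $\Vert\cdot\Vert$ is the infinity norm. For $h>0$ we put $\fl{t}_h=h\fl{t/h}$ and $\fl{\infty}_h=\infty$. On vectors this map acts entrywise. It is nondecreasing, and it commutes with $\max$, with $\min$, and with the addition of elements of $h\Z$. The comparison classes $\Kinf$ and $\mathcal{KL}$ have their usual meaning, and $\mathrm{id}$ is the identity on $\R_{\ge0}$.

\subsection{Nonlinear Impulsive Systems}
Fix a sampling period $\tau>0$ and a time set $\TT\in\{\R,\tau\Z\}$. Our main interest is $\TT=\R$. The other choice is included so that the results contain the setting of \cite{SGZ}.

\begin{definition}\label{def:profile}
A \emph{profile} is a pair of nonnegative sequences $a_j\in\TT$ and $b_j\in\TT\cup\{\infty\}$, $j\in\N$, with $a_0=b_0=0$ and
\begin{equation}\label{eq:profile}
a_i+a_j\le a_{i+j}\le a_i+b_j\le b_{i+j}\le b_i+b_j,\qquad i,j\in\N .
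\end{equation}
A sequence $t_0,t_1,\ldots$ in $\TT$ is \emph{admissible} if, whenever the terms are defined,
\begin{equation}\label{eq:adm}
a_j\le t_{i+j}-t_i\le b_j .
\end{equation}
The profile is \emph{$\tau$-periodic} if there are integers $j_0,p\ge1$ and $\Delta_a,\Delta_b\in\tau\N$ with
\begin{equation}\label{eq:per}
a_{j+p}=a_j+\Delta_a,\qquad b_{j+p}=b_j+\Delta_b\qquad\text{for all }j\ge j_0 .
\end{equation}
\end{definition}

Condition \eqref{eq:profile} is a normalization. For any nonempty family of infinite nondecreasing sequences, the infimum and the supremum of $t_{i+j}-t_i$, over the family and over $i$, satisfy it. Both $a$ and $b$ are nondecreasing. Since $b_1\le b_j\le jb_1$ for $j\geq1$, these $b_j$ are all finite or all infinite, and we call $b$ finite or infinite accordingly. By Fekete's lemma, the extreme average dwell times
\[
\tau_a=\lim_{j\to\infty}a_j/j\ \le\ \tau_b=\lim_{j\to\infty}b_j/j
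\]
exist in $[0,\infty]$. The \emph{standard profiles} are
\begin{equation}\label{eq:std}
a_j=\max\{0,j\tau_a-J_a\},\qquad b_j=j\tau_b+J_b\qquad(j\ge1),
\end{equation}
with $0\le\tau_a\le\tau_b\le\infty$, $\tau_a<\infty$ and $J_a,J_b\ge0$. They describe range dwell time ($J_a=J_b=0$), average dwell time ($\tau_b=\infty$), reverse average dwell time ($\tau_a=0$), and periodic impulses with jitter ($\tau_a=\tau_b$). A standard profile is $\tau$-periodic exactly when $\tau_a,\tau_b\in\tau\Q\cup\{\infty\}$, whatever $J_a$ and $J_b$ are.

\begin{definition}\label{def:sys}
An \emph{impulsive system} $\Sigma$ consists of a profile, nonempty compact sets $K\subset\R^n$ of initial states and $\UU\subset\R^m$ of inputs, and locally Lipschitz maps $f,g:\R^n\times\UU\to\R^n$. Along an admissible sequence it evolves by
\[
\dot{\mathbf x}=f(\mathbf x,u)\quad\text{between impulses},\qquad \mathbf x^+=g(\mathbf x,u)\quad\text{at }t_1,t_2,\ldots,
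\]
starting in $K$ at a time $t_0\in[0,\tau)$. Impulses with equal times are applied in order. We assume that the solution $\mathbf x_{x,u}(s)$ of the differential equation, with initial state $x$ and constant input $u$, exists for all $s\ge0$.
\end{definition}

We write $\Phi_0(x,u,s)=\mathbf x_{x,u}(s)$ and $\Phi_1(x,u,s)=g(\mathbf x_{x,u}(s),u)$. By Gr\"onwall's inequality, both maps are Lipschitz on compact subsets of $\R^n\times\UU\times[0,\tau]$.

\section{Transition Systems and Alternating Simulation Functions}

A \emph{transition system} $T=(X,X_0,U,\TF,Y,\op)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, a transition map $\TF:X\times U\rightrightarrows X$, and an output map $\op$ from $X$ to a normed space $Y$ \cite{Tabu}. It is \emph{finite} if $X$ and $U$ are finite. In this section, $T$ and $\hat T$ have the same output space.

The next notion is that of \cite{SGZ} with zero input gain. We allow the value $\infty$ in order to exclude incompatible pairs of states. In \cite{SGZ} these are the pairs with different counters.

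\begin{definition}\label{def:sf}
Let $\tilde\alpha\in\Kinf$, $\sigma\in(0,1)$ and $\tilde\eps\ge0$. A map $\VV:X\times\hat X\to[0,\infty]$ is an \emph{alternating simulation function from $\hat T$ to $T$} with data $(\tilde\alpha,\sigma,\tilde\eps)$ if each pair with $\VV(z,\hat z)<\infty$ satisfies
\begin{equation}\label{eq:sf1}
\tilde\alpha(\Vert\op(z)-\hat\op(\hat z)\Vert)\le\VV(z,\hat z)
\end{equation}
and satisfies
\begin{equation}\label{eq:sf2}
\VV(z^+,\hat z^+)\le\sigma\VV(z,\hat z)+\tilde\eps
\end{equation}
under the quantifiers
\begin{equation}\label{eq:q1}
\forall\hat u\in\hat U\ \ \exists u\in U\ \ \forall z^+\in\TF(z,u)\ \ \exists\hat z^+\in\hat\TF(\hat z,\hat u).
\end{equation}
It is one \emph{from $T$ to $\hat T$} if the same holds under the quantifiers
\begin{equation}\label{eq:q2}
\forall u\in U\ \ \exists\hat u\in\hat U\ \ \forall\hat z^+\in\hat\TF(\hat z,\hat u)\ \ \exists z^+\in\TF(z,u).
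\end{equation}
\end{definition}

\begin{definition}\label{def:complete}
A set $R\subseteq X\times\hat X$ is an \emph{$\eps$-approximate alternating simulation relation} from $\hat T$ to $T$ \cite{PT} if each $(z,\hat z)\in R$ satisfies $\Vert\op(z)-\hat\op(\hat z)\Vert\le\eps$, and satisfies $(z^+,\hat z^+)\in R$ under \eqref{eq:q1}. For a relation from $T$ to $\hat T$, use \eqref{eq:q2}.

Given such relations $R_1$ from $\hat T$ to $T$ and $R_2$ from $T$ to $\hat T$, call $z$ and $\hat z$ \emph{partners} if $(z,\hat z)\in R_1\cap R_2$. We say that $\hat T$ is an \emph{$\eps$-complete model} of $T$ if $R_1,R_2$ can be chosen so that every $z\in X$ has a partner, and every initial state of either system has an initial partner. The model is \emph{$\eps$-bisimilar} if this can be done with $R_1=R_2$.
\end{definition}

Thus a complete model lets one transfer controllers in both directions, from any state of $T$, with output error at most $\eps$. As in \cite{SGZ}, the relations are obtained as sublevel sets.

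\begin{proposition}\label{prop:level}
If $\VV$ is an alternating simulation function with data $(\tilde\alpha,\sigma,\tilde\eps)$ and $c\ge\tilde\eps/(1-\sigma)$, then $\{\VV\le c\}$ is an $\tilde\alpha^{-1}(c)$-approximate alternating simulation relation in the same direction.
\end{proposition}

\begin{proof}
The output bound follows from \eqref{eq:sf1}. The relation is preserved because of \eqref{eq:sf2} and $\sigma c+\tilde\eps\le c$.
\end{proof}

\section{Construction of Symbolic Models}\label{sec:con}

An \emph{event} is a sampling instant or an impulse. As in the transition system of \cite{SGZ}, the controller selects an input after each event and holds it through the next one, and the environment selects the impulse times. An impulse at a sampling instant comes after the sample. A counter no longer summarizes the past impulses, so we begin by keeping all of them.

\begin{definition}\label{def:hist}
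A \emph{history} is a tuple $\omega=(t_0,\ldots,t_k;\theta)$, where $t_0,\ldots,t_k$ is admissible and $t_0\in[0,\tau)$. The current time $\theta$ is either $t_k$, or a multiple of $\tau$ with $t_k<\theta\le\min_i(t_i+b_{k+1-i})$. The \emph{flag} $\iota(\omega)$ is $1$ in the first case and $0$ in the second. With $o=\fl{\theta}_\tau$, the \emph{phase} is $\phi(\omega)=\theta-o$, and the \emph{envelopes} are, for $j\ge1$,
\begin{align*}
e_j(\omega)&=\max\Big\{\theta+a_{j-1},\ \max_{0\le i\le k}(t_i+a_{k+j-i})\Big\}-o,\\
l_j(\omega)&=\min_{0\le i\le k}(t_i+b_{k+j-i})-o .
\end{align*}
There is a \emph{step} $\omega\to\omega^+$ of duration $s$ in the following cases.
\begin{itemize}
\item Flow scenario: $l_1\ge\tau$, $\ \omega^+=(t_0,\ldots,t_k;o+\tau)$, and $s=\tau-\phi$.
\item Jump scenario: $t\in\TT\cap[e_1,l_1]$, $t<\tau$, $\ \omega^+=(t_0,\ldots,t_k,o+t;o+t)$, and $s=t-\phi$.
\end{itemize}
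A \emph{run} is a sequence of consecutive steps, and $\Omega$ is the set of histories.
\end{definition}

The condition $t\in[e_1,l_1]$ says exactly that $o+t$ is not in the past and respects \eqref{eq:adm}. A flow is possible unless it would pass the deadline for the next impulse. We write $e_j^+$ for $e_j(\omega^+)$, $e_j'$ for $e_j(\omega')$, and so on.

\begin{lemma}\label{lem:env}
Let $\omega\in\Omega$ and $j\ge1$.
\begin{itemize}
\item[(i)] $\phi\le e_1\le l_1$, $\ e_1+a_j\le e_{j+1}$, and $l_{j+1}\le l_1+b_j$.
\item[(ii)] After a flow and after a jump at $t$, respectively,
\begin{align}
\phi^+&=0,& e_j^+&=\max\{e_j-\tau,a_{j-1}\},& l_j^+&=l_j-\tau,\label{eq:upf}\\
\phi^+&=t,& e_j^+&=\max\{e_{j+1},t+a_j\},& l_j^+&=\min\{l_{j+1},t+b_j\}.\label{eq:upj}
\end{align}
\item[(iii)] In any run from $\omega$, the $j$-th impulse, if it occurs, lies in $[o+e_j,o+l_j]$. There is an \emph{earliest run}, whose impulses are at $o+e_1,o+e_2,\ldots$. If $b$ is finite, there is a \emph{latest run}, whose impulses are at $o+l_1,o+l_2,\ldots$.
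\end{itemize}
\end{lemma}

\begin{proof}
(i) Clearly $\phi\le e_1$. We have $\theta\le o+l_1$, by definition if $\iota=0$, and by $t_k\le t_i+b_{k-i}\le t_i+b_{k+1-i}$ if $\iota=1$. For $i\le i'\le k$, \eqref{eq:profile} and \eqref{eq:adm} give
\begin{align*}
t_{i'}+a_{k+1-i'}&\le t_i+b_{i'-i}+a_{k+1-i'}\le t_i+b_{k+1-i},\\
t_i+a_{k+1-i}&\le t_i+a_{i'-i}+b_{k+1-i'}\le t_{i'}+b_{k+1-i'} .
\end{align*}
Hence $e_1\le l_1$. The other two inequalities follow term by term from the outer inequalities of \eqref{eq:profile}.

(ii) Substitute $\omega^+$ in the definitions. After a flow, the term $\theta+a_{j-1}$ of $e_j$ is dominated by $o+\tau+a_{j-1}$. After a jump, both the term $\theta+a_j$ of $e_{j+1}$ and the term $o+t+a_{j-1}$ of $e_j^+$ are dominated by $o+t+a_j$.

(iii) By (ii), the window of each future impulse, measured in absolute time, can only shrink along a run. This proves the first claim. For the earliest run, jump at $e_1$ if $e_1<\tau$, and flow otherwise. By (i) these steps are allowed, and by (i) and (ii) they give $e_j^+=e_{j+1}$ and $e_j^+=e_j-\tau$, respectively. For the latest run, jump at $l_1$ if $l_1<\tau$, and flow otherwise. This gives $l_j^+=l_{j+1}$ and $l_j^+=l_j-\tau$.
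\end{proof}

\begin{definition}\label{def:T}
The transition system $T_\tau(\Sigma)=(X,X_0,\UU,\TF,\R^{n+2},\op)$ is given by:
\begin{itemize}
\item $X_0=K\times\{(t_0;t_0):t_0\in\TT\cap[0,\tau)\}$;
\item $(x^+,\omega^+)\in\TF((x,\omega),u)$ if and only if $\omega\to\omega^+$ is a step, of duration $s$ say, and $x^+=\Phi_{\iota(\omega^+)}(x,u,s)$;
\item $X\subseteq\R^n\times\Omega$ is the set of states reachable from $X_0$;
\item $\op(x,\omega)=(x,\phi(\omega),\iota(\omega))$.
\end{itemize}
\end{definition}

The flags and phases determine the times of all events, so specifications can refer to real time.

A run and a sequence of inputs send each $x\in\R^n$ to a sequence $x_0=x,x_1,x_2,\ldots$ through the maps $\Phi_\iota$. Our stability hypothesis concerns these sequences only.

\begin{assumption}\label{as:gas}
There is $\beta\in\mathcal{KL}$ such that $\Vert x_q-x_q'\Vert\le\beta(\Vert x-x'\Vert,q)$ for all $x,x'\in\R^n$ and $q\in\N$, along every run from every history and under every common sequence of inputs.
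\end{assumption}

If $\beta(r,q)=C\sigma^qr$ with $\sigma\in(0,1)$, we call $\Sigma$ \emph{incrementally exponentially stable}. For comparison we also state the Lyapunov hypothesis of \cite{SGZ}, in integrated form and for equal inputs only.

\begin{assumption}\label{as:V}
There are a locally Lipschitz function $V:\R^n\times\R^n\to\R_{\ge0}$, functions $\alpha_1,\alpha_2\in\Kinf$, and constants $\kappa_c\in\R$, $\kappa_d>0$ such that, for all $x,x'\in\R^n$, $u\in\UU$ and $s\ge0$,
\begin{gather*}
\alpha_1(\Vert x-x'\Vert)\le V(x,x')\le\alpha_2(\Vert x-x'\Vert),\\
V(\mathbf x_{x,u}(s),\mathbf x_{x',u}(s))\le\ee^{-\kappa_cs}V(x,x'),\qquad V(g(x,u),g(x',u))\le\kappa_dV(x,x').
\end{gather*}
\end{assumption}

The corresponding dwell-time condition is
\begin{equation}\label{eq:rate}
\ln\kappa_d-\kappa_c\lambda<0\qquad\text{for }\lambda\in\{\tau_a,\tau_b\},
\end{equation}
where for $\lambda=\infty$ the inequality means $\kappa_c>0$.

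We call $W:\R^n\times\R^n\times\Omega\to\R_{\ge0}$ a \emph{certificate} if it has the following three properties, for some $\underline\alpha,\overline\alpha\in\Kinf$ and $\sigma\in(0,1)$. First,
\begin{equation}\label{eq:W1}
\underline\alpha(\Vert x-x'\Vert)\le W(x,x',\omega)\le\overline\alpha(\Vert x-x'\Vert).
\end{equation}
Second, for every $u\in\UU$ and every step $\omega\to\omega^+$ of duration $s$, with $\iota=\iota(\omega^+)$,
\begin{equation}\label{eq:W2}
W(\Phi_\iota(x,u,s),\Phi_\iota(x',u,s),\omega^+)\le\sigma W(x,x',\omega).
\end{equation}
Third, for every compact $B\subset\R^n$ there is $\gamma\in\Kinf$ such that
\begin{equation}\label{eq:W3}
W(x,y,\omega)\le W(x,y',\omega)+\gamma(\Vert y-y'\Vert)\qquad(x,y,y'\in B,\ \omega\in\Omega).
\end{equation}
Part (i) of the next lemma is a standard converse Lyapunov construction. Part (iii) adapts the average dwell-time estimate of \cite{HLT}.

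\begin{lemma}\label{lem:W}
\begin{itemize}
\item[(i)] Assumption \ref{as:gas} holds if and only if there is a certificate.
\item[(ii)] If $\beta(r,q)=C\sigma^qr$, there is a certificate with $\underline\alpha=\mathrm{id}$ and $\overline\alpha=\gamma=C\,\mathrm{id}$.
\item[(iii)] Under Assumption \ref{as:V} and \eqref{eq:rate}, there is a certificate $W(x,x',\omega)=w(\omega)V(x,x')$, where $w\ge1$ is bounded.
\item[(iv)] Under Assumption \ref{as:gas}, the set $\{x:(x,\omega)\in X\}$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A certificate gives $\beta(r,q)=\underline\alpha^{-1}(\sigma^q\overline\alpha(r))$. Conversely, by \cite[Proposition 7]{Sontag}, each $\beta\in\mathcal{KL}$ satisfies $\underline\alpha(\beta(r,q))\le\ee^{-q}\overline\alpha(r)$ for some $\underline\alpha,\overline\alpha\in\Kinf$. Put
\[
W(x,x',\omega)=\sup\,2^q\underline\alpha(\Vert x_q-x_q'\Vert),
\]
where the supremum is over $q\in\N$, all runs from $\omega$, and all inputs. Then \eqref{eq:W1} holds, and \eqref{eq:W2} holds with $\sigma=1/2$.

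Let $B$ have diameter $\rho$, and let $\chi$ be a nondecreasing modulus of continuity of $\underline\alpha$ on $[0,\beta(\rho,0)]$. Treating the terms with $q>q_0$ and $q\le q_0$ separately, we get, for every $q_0$,
\[
W(x,y,\omega)-W(x,y',\omega)\le\max\big\{(2/\ee)^{q_0}\overline\alpha(\rho),\ 2^{q_0}\chi(\beta(\Vert y-y'\Vert,0))\big\}.
\]
Hence the supremum of the left side over $\omega$ and over $x,y,y'\in B$ with $\Vert y-y'\Vert\le r$ is a bounded nondecreasing function of $r$ that tends to $0$ with $r$. Such a function has a $\Kinf$ majorant, which proves \eqref{eq:W3}.

(ii) Take $W=\sup\sigma^{-q}\Vert x_q-x_q'\Vert$. It satisfies the triangle inequality in $(x,x')$, so \eqref{eq:W3} follows from \eqref{eq:W1}.

(iii) Choose $\lambda_a\in\tau\Q$, $\lambda_b\in\tau\Q\cup\{\infty\}$ and $C_0\ge0$ such that $0\le\lambda_a\le\tau_a$, $\lambda_b\ge\tau_b$, the inequality in \eqref{eq:rate} holds at $\lambda_a$ and $\lambda_b$, and
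\begin{equation}\label{eq:outer}
a_j\ge j\lambda_a-C_0,\qquad b_j\le j\lambda_b+C_0\qquad(j\ge1).
\end{equation}
This is possible. Take $\lambda_a=0$ if $\tau_a=0$, and otherwise $\lambda_a<\tau_a$ close to $\tau_a$ (large, if $\tau_a=\infty$). Take $\lambda_b=\infty$ if $\tau_b=\infty$, and otherwise $\lambda_b>\tau_b$ close to $\tau_b$.

Next choose $\nu>0$ so small that $\kappa=\kappa_c-\nu/\tau$ satisfies $\ln\kappa_d+\nu-\kappa\lambda\le0$ for each finite $\lambda\in\{\lambda_a,\lambda_b\}$, and $\kappa\ge0$ if $\lambda_b=\infty$. Consider a run with $q$ steps, $N$ jumps and total duration $D$. Its flows end at distinct sampling instants, so $q\le N+D/\tau+1$. Therefore
\begin{equation}\label{eq:growth}
N\ln\kappa_d-\kappa_cD+\nu q\le N(\ln\kappa_d+\nu)-\kappa D+\nu .
\end{equation}
We have $D\ge a_{N-1}$ if $N\ge1$, and $D\le b_{N+1}$ because the final history satisfies $\phi\le l_1$. If $\kappa\ge0$, insert $D\ge(N-1)\lambda_a-C_0$ in \eqref{eq:growth}. If $\kappa<0$, insert $D\le(N+1)\lambda_b+C_0$. In both cases the coefficient of $N$ is nonpositive, so \eqref{eq:growth} is bounded above uniformly over all runs.

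Define $w(\omega)=\sup\kappa_d^N\ee^{-\kappa_cD+\nu q}$, over all finite runs from $\omega$, including the empty one. Then $w\ge1$ is bounded, and $\kappa_d^{\iota(\omega^+)}\ee^{-\kappa_cs}w(\omega^+)\le\ee^{-\nu}w(\omega)$ for each step. This gives \eqref{eq:W1}, and \eqref{eq:W2} with $\sigma=\ee^{-\nu}$. Finally, \eqref{eq:W3} holds because $V$ is Lipschitz on $B\times B$.

(iv) Choose $q\ge1$ with $\beta(1,q)\le1/2$. Divide the segment from $0$ to $x$ into at most $\Vert x\Vert+1$ pieces of length at most $1$. After any $q$ steps, the images of $0$ and $x$ are then at distance at most $(\Vert x\Vert+1)/2$. By continuity of $\Phi_0,\Phi_1$ and compactness of $\UU\times[0,\tau]$, bounded sets have uniformly bounded images under at most $q$ steps. Hence $\Vert x_{i+q}\Vert\le\Vert x_i\Vert/2+c$ for a constant $c$. This bounds $x_i$ when $i$ is a multiple of $q$, and therefore for all $i$.
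\end{proof}

We now quantize time. Let $\eta=\tau/M$ for an integer $M\ge1$. Write $\omega\preceq\omega'$ if $\iota=\iota'$, $\fl{\phi}_\eta=\fl{\phi'}_\eta$, and
\[
\fl{e_j'}_\eta\le\fl{e_j}_\eta,\qquad\fl{l_j}_\eta\le\fl{l_j'}_\eta\qquad\text{for all }j\ge1 .
\]
Thus, after rounding, $\omega'$ leaves the environment at least as much freedom as $\omega$. This relation is a preorder. We write $\omega\approx\omega'$ if it holds both ways.

Rounding an impulse time may violate \eqref{eq:adm}. Instead, we project the time onto the window that is available in the other history. Lemma \ref{lem:env}(i) ensures that the projection imposes no new restriction on later impulses.

\begin{lemma}\label{lem:match}
Let the profile be arbitrary. If $\omega\preceq\omega'$ and $\omega\to\omega^+$, then there is a step $\omega'\to\omega'^+$ with $\omega^+\preceq\omega'^+$, and the durations of the two steps differ by less than $2\eta$. The same statement holds with $\approx$ in place of $\preceq$ if
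\begin{equation}\label{eq:bis}
b\text{ is infinite,}\qquad\text{or}\qquad a_j,b_j\in\eta\Z\text{ for all }j .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Flow scenario.} Since $\tau\in\eta\Z$, we have $l_1'\ge\fl{l_1'}_\eta\ge\fl{l_1}_\eta\ge\tau$. So $\omega'$ can flow as well. By \eqref{eq:upf}, flows preserve both $\preceq$ and $\approx$.

\emph{Jump scenario.} Suppose that $\omega$ jumps at $t$. Let $t'\in\TT$ be the point of $[e_1',l_1']$ nearest to $t$, that is, $t'=\min\{\max\{t,e_1'\},l_1'\}$. We have
\[
\fl{e_1'}_\eta\le\fl{e_1}_\eta\le\fl{t}_\eta\le\fl{l_1}_\eta\le\fl{l_1'}_\eta .
\]
Hence $\fl{t'}_\eta=\fl{t}_\eta$. In particular $t'<\tau$, so $\omega'$ can jump at $t'$. Moreover, $\min\{t,l_1'\}\le t'\le\max\{t,e_1'\}$. Together with \eqref{eq:upj}, $e_1'+a_j\le e_{j+1}'$ and $l_1'+b_j\ge l_{j+1}'$, this yields
\begin{equation}\label{eq:clamp}
e_j'^+\le\max\{e_{j+1}',\,t+a_j\},\qquad l_j'^+\ge\min\{l_{j+1}',\,t+b_j\}.
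\end{equation}
The right sides contain $t$ itself, and not $t'$. Applying $\fl{\cdot}_\eta$ and using $\omega\preceq\omega'$, we obtain
\[
\fl{e_j'^+}_\eta\le\max\{\fl{e_{j+1}}_\eta,\fl{t+a_j}_\eta\}=\fl{e_j^+}_\eta,
\]
and likewise $\fl{l_j'^+}_\eta\ge\fl{l_j^+}_\eta$. Thus $\omega^+\preceq\omega'^+$.

Now let $\omega\approx\omega'$. If $b$ is infinite, then all upper envelopes are infinite and $t'=\max\{t,e_1'\}$. The first inequality in \eqref{eq:clamp} is then an equality, so $\omega^+\approx\omega'^+$. If all bounds lie in $\eta\Z$, then by \eqref{eq:upj} the rounded new envelopes depend only on the rounded old envelopes and on $\fl{t}_\eta$. Again $\omega^+\approx\omega'^+$.

In both scenarios the two phases differ by less than $\eta$, before and after the step. This gives the bound on the durations.
\end{proof}

\begin{lemma}\label{lem:fin}
Let the profile be $\tau$-periodic, and put $j_1=j_0+p$. Define
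\[
\zeta(\omega)=(\phi,e_1,\ldots,e_{j_1},l_1,\ldots,l_{j_1}),
\]
omitting the entries $l_j$ if $b$ is infinite. Then $\zeta$ is bounded on $\Omega$. Moreover, $\omega\approx\omega'$ if and only if $\iota=\iota'$ and $\fl{\zeta(\omega)}_\eta=\fl{\zeta(\omega')}_\eta$.
\end{lemma}

\begin{proof}
For $j>j_0$, every index of $a$ or $b$ in the definition of $e_j$ and $l_j$ is at least $j_0$. Hence $e_{j+p}=e_j+\Delta_a$ and $l_{j+p}=l_j+\Delta_b$. Since $\Delta_a,\Delta_b\in\eta\Z$, the second claim follows.

For the first claim, $t_i\le\theta-a_{k-i}$ gives $0\le e_j\le\tau+\sup_i(a_{i+j}-a_i)$, and the supremum is finite by \eqref{eq:per}. Also, $0\le l_1\le l_j\le\tau+b_j$.
\end{proof}

\begin{definition}\label{def:model}
Let the profile be $\tau$-periodic, let $\eta=\tau/M$, and let $\mu>0$. Partition $X$ into \emph{cells}, namely the nonempty level sets of
\[
(x,\omega)\mapsto\big(\fl{x}_\eta,\ \iota(\omega),\ \fl{\zeta(\omega)}_\eta\big).
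\]
Choose one representative in each cell, and let $Q(z)$ be the representative of the cell of $z$. The symbolic model $\hat T_\tau(\Sigma)=(\hat X,\hat X_0,\hat U,\hat\TF,\R^{n+2},\hat\op)$ is given by:
\begin{itemize}
\item $\hat X=Q(X)$ and $\hat X_0=Q(X_0)$;
\item $\hat U$ is a finite subset of $\UU$ that has a point within $\mu$ of each $u\in\UU$;
\item $\hat\TF(\hat z,\hat u)=Q(\TF(\hat z,\hat u))$;
\item $\hat\op$ is the restriction of $\op$ to $\hat X$.
\end{itemize}
\end{definition}

Under Assumption \ref{as:gas}, we fix the following objects, none of which depends on $\eta$ or $\mu$. Let $W$ be a certificate. Let $B_0$ be a compact set containing the set in Lemma \ref{lem:W}(iv), and let $B$ be a compact set containing $\Phi_\iota(B_0\times\UU\times[0,\tau])$ for $\iota=0,1$. Note that $B_0\subseteq B$. Take $\gamma$ from \eqref{eq:W3} for this $B$. Finally, let $\Lambda$ satisfy
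\[
\Vert\Phi_\iota(x,u,s)-\Phi_\iota(x,\hat u,\hat s)\Vert\le\Lambda(|s-\hat s|+\Vert u-\hat u\Vert)\quad\text{on }B_0\times\UU\times[0,\tau].
\]

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumption \ref{as:gas}, and let its profile be $\tau$-periodic. Then $\hat T_\tau(\Sigma)$ is finite. For $z=(x,\omega)\in X$ and $\hat z=(\hat x,\hat\omega)\in\hat X$, put
\[
\VV_1(z,\hat z)=\begin{cases}W(x,\hat x,\omega)+\eta&\text{if }\omega\preceq\hat\omega,\\ \infty&\text{otherwise,}\end{cases}
\]
and define $\VV_2$ in the same way with the condition $\hat\omega\preceq\omega$. Then $\VV_1$ is an alternating simulation function from $\hat T_\tau(\Sigma)$ to $T_\tau(\Sigma)$, and $\VV_2$ is one from $T_\tau(\Sigma)$ to $\hat T_\tau(\Sigma)$. Both have the data
\[
\tilde\alpha=\min\{\underline\alpha,\mathrm{id}\},\qquad\sigma,\qquad\tilde\eps=\gamma\big(\eta+\Lambda(2\eta+\mu)\big)+\eta .
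\]
The model is $\eps$-complete with
\begin{equation}\label{eq:eps}
\eps=\tilde\alpha^{-1}\Big(\max\Big\{\overline\alpha(\eta)+\eta,\ \frac{\tilde\eps}{1-\sigma}\Big\}\Big),
\end{equation}
which tends to $0$ as $\eta,\mu\to0$. If \eqref{eq:bis} holds, the model is $\eps$-bisimilar.
\end{theorem}

A $\tau$-periodic profile has finitely many residues modulo $\tau$. So if all its entries lie in $\tau\Q$, then \eqref{eq:bis} holds for arbitrarily small $\eta$.

\begin{proof}
There are finitely many cells, by Lemmas \ref{lem:W}(iv) and \ref{lem:fin}. If $\omega$ and $\hat\omega$ are comparable, their flags agree and their phases differ by less than $\eta$. Then $\Vert\op(z)-\hat\op(\hat z)\Vert\le\max\{\Vert x-\hat x\Vert,\eta\}$, and \eqref{eq:sf1} follows from \eqref{eq:W1}.

Both directions use one estimate. Let $\Vert u-\hat u\Vert\le\mu$. Let $\omega\to\omega^+$ and $\hat\omega\to\tilde\omega$ be steps with the same final flag $\iota$, whose durations $s,\hat s$ satisfy $|s-\hat s|<2\eta$. Put
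\begin{equation}\label{eq:succ}
z^+=(x^+,\omega^+)=(\Phi_\iota(x,u,s),\omega^+),\qquad
\hat z^+=(\hat x^+,\hat\omega^+)=Q\big(\Phi_\iota(\hat x,\hat u,\hat s),\tilde\omega\big).
\end{equation}
Then $\hat\omega^+\approx\tilde\omega$ by Lemma \ref{lem:fin}. The point $y=\Phi_\iota(\hat x,u,s)$ satisfies $\Vert\hat x^+-y\Vert\le\eta+\Lambda(2\eta+\mu)$, and $x^+,\hat x^+,y\in B$. By \eqref{eq:W3} and then \eqref{eq:W2},
\begin{equation}\label{eq:key}
W(x^+,\hat x^+,\omega^+)+\eta\le W(x^+,y,\omega^+)+\tilde\eps\le\sigma\big(W(x,\hat x,\omega)+\eta\big)+\tilde\eps .
\end{equation}

\begin{itemize}
\item \emph{From $\hat T_\tau(\Sigma)$ to $T_\tau(\Sigma)$.} Let $\omega\preceq\hat\omega$. Given $\hat u$, choose $u=\hat u$. Each $z^+\in\TF(z,u)$ comes from a step $\omega\to\omega^+$. Lemma \ref{lem:match} provides a step $\hat\omega\to\tilde\omega$ with $\omega^+\preceq\tilde\omega$. The state $\hat z^+$ in \eqref{eq:succ} belongs to $\hat\TF(\hat z,\hat u)$, and $\omega^+\preceq\hat\omega^+$. So \eqref{eq:key} is \eqref{eq:sf2} for $\VV_1$.
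\item \emph{From $T_\tau(\Sigma)$ to $\hat T_\tau(\Sigma)$.} Let $\hat\omega\preceq\omega$. Given $u$, choose $\hat u\in\hat U$ within $\mu$ of it. Each $\hat z^+\in\hat\TF(\hat z,\hat u)$ has the form \eqref{eq:succ} for a step $\hat\omega\to\tilde\omega$. Lemma \ref{lem:match} provides a step $\omega\to\omega^+$ with $\tilde\omega\preceq\omega^+$. Then $z^+\in\TF(z,u)$ and $\hat\omega^+\preceq\omega^+$. So \eqref{eq:key} is \eqref{eq:sf2} for $\VV_2$.
\end{itemize}

For every $z\in X$ we have $\VV_1(z,Q(z))=\VV_2(z,Q(z))\le\overline\alpha(\eta)+\eta$. Apply Proposition \ref{prop:level} with $c=\tilde\alpha(\eps)$. It gives relations $R_1,R_2$ for which $z$ and $Q(z)$ are partners. Since $\hat X_0=Q(X_0)$, the model is $\eps$-complete.

Under \eqref{eq:bis}, repeat both arguments with $\approx$ in place of $\preceq$. The two functions then coincide, and so do their sublevel sets.
\end{proof}

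\begin{remark}\label{rem:source}
The setting of \cite{SGZ} is $\TT=\tau\Z$, $a_j=jp_1\tau$, $b_j=jp_2\tau$. This profile is $\tau$-periodic and satisfies \eqref{eq:bis}. The classes of $\approx$ are the values of the counter $(\theta-t_k)/\tau\in\{0,\ldots,p_2\}$, the two scenarios are those of \cite{SGZ}, and \eqref{eq:rate} is the dwell-time inequality of that paper.

The model of \cite{SGZ} is a countably infinite grid on $\R^n$. It relies on the additional hypothesis that $V(x,y)\le V(x,y')+\hat\gamma(\Vert y-y'\Vert)$ on all of $\R^n$, with $\hat\gamma\in\Kinf$. Under that hypothesis, \eqref{eq:W3} holds globally for $W=wV$. In this setting the argument for $\VV_1$ has $s=\hat s$ and $u=\hat u$, so it does not need $\Lambda$. It therefore applies also to $K=\R^n$, where it gives a countable model as in \cite{SGZ}.\hfill$\diamond$
\end{remark}

\begin{remark}\label{rem:unstable}
Assumption \ref{as:gas} is strictly weaker than Assumption \ref{as:V} with \eqref{eq:rate}. The latter pair requires $\kappa_c>0$ or $\kappa_d<1$, so the flow or the jump map must be incrementally stable. Consider
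\[
f(x,u)=\begin{pmatrix}1&0\\0&-3\end{pmatrix}x+u,\qquad g(x,u)=\begin{pmatrix}0&2\\2&0\end{pmatrix}x,
\]
with dwell times in $[1,3/2]$. Both parts are unstable. Two consecutive dwell times $s,s'$, each followed by a jump, multiply the difference of two states by $\operatorname{diag}(4\ee^{s-3s'},4\ee^{s'-3s})$. This matrix has norm at most $4\ee^{-3/2}<1$, and such a cycle has a bounded number of steps. Hence the system is incrementally exponentially stable.\hfill$\diamond$
\end{remark}

\section{Existence and Size of Symbolic Models}

This section concerns arbitrary models, which need not come from Definition \ref{def:model}. The results rest on the fact that a partner determines the envelopes approximately.

\begin{lemma}\label{lem:partner}
Let $\eps<1/2$, and let $z=(x,\omega)$ and $z'=(x',\omega')$ have a common partner in an $\eps$-complete model of $T_\tau(\Sigma)$. Then $\iota=\iota'$ and $\Vert\op(z)-\op(z')\Vert\le2\eps$. For all $j\ge1$,
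\[
|e_j-e_j'|\le2\eps\qquad\text{and}\qquad\fl{e_j}_\tau=\fl{e_j'}_\tau .
\]
If $b$ is finite, the same holds for $l_j$ and $l_j'$.
\end{lemma}

\begin{proof}
Suppose that $(z,\hat z)\in R_1$ and $(z',\hat z)\in R_2$. Fix any $u'\in\UU$. Obtain $\hat u$ from \eqref{eq:q2} for $(z',\hat z)$, and then $u$ from \eqref{eq:q1} for $(z,\hat z)$. Each step of $\omega$ defines some $z^+\in\TF(z,u)$. By \eqref{eq:q1} there is $\hat z^+\in\hat\TF(\hat z,\hat u)$ with $(z^+,\hat z^+)\in R_1$. By \eqref{eq:q2} there is then $z'^+\in\TF(z',u')$ with $(z'^+,\hat z^+)\in R_2$. By induction, each run from $\omega$ is matched by a run from $\omega'$ with outputs within $2\eps<1$ at every index, including the initial one. In particular, the two runs have the same flags.

Measured from the sampling instant $o$ of the starting history, the time of an event is its phase plus $\tau$ times the number of flows so far. Match the earliest run from $\omega$. The $j$-th impulse of the matching run then has a relative time $t$ with $|t-e_j|\le2\eps$ and $\fl{t}_\tau=\fl{e_j}_\tau$. By Lemma \ref{lem:env}(iii), $e_j'\le t$. Hence $e_j'\le e_j+2\eps$ and $\fl{e_j'}_\tau\le\fl{e_j}_\tau$. Exchanging $z$ and $z'$ gives the reverse inequalities. For $l_j$, use the latest run.
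\end{proof}

\begin{theorem}\label{thm:nec}
If $T_\tau(\Sigma)$ has a finite $\eps$-complete model for some $\eps<1/2$, then the profile is $\tau$-periodic. Consequently, under Assumption \ref{as:gas}, the following are equivalent:
\begin{itemize}
\item[(a)] $T_\tau(\Sigma)$ has a finite $\eps$-complete model for every $\eps>0$;
\item[(b)] $T_\tau(\Sigma)$ has a finite $\eps$-complete model for some $\eps<1/2$;
\item[(c)] the profile is $\tau$-periodic.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, only the first statement needs proof. We use a pigeonhole argument in the style of \cite{MH}. Let $c$ stand for $a$, or for $b$ if $b$ is finite. For $t\in\TT\cap[0,\tau)$, the earliest run (if $c=a$) or the latest run (if $c=b$) from $(t;t)$ visits the histories
\[
\omega_{t,k}=(t+c_0,\ldots,t+c_k;\ t+c_k),\qquad k\in\N .
\]
By \eqref{eq:profile}, the corresponding envelope of $\omega_{t,k}$, namely $e_j$ or $l_j$, equals $t+c_{k+j}-\fl{t+c_k}_\tau$. The model has finitely many states. So by Lemma \ref{lem:partner}, the sequences
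\[
S_{t,k}=\big(\fl{t+c_{k+j}}_\tau-\fl{t+c_k}_\tau\big)_{j\ge1}
\]
form a finite set as $t$ and $k$ vary.

Let $P=\{t\in[0,\tau):t+c_j\in\tau\Z\text{ for some }j\ge1\}$, which is a subset of $\TT$. Suppose that $t'<t$ lie in $P$ and $t+c_j\in\tau\Z$. Then $\fl{t'+c_j}_\tau<\fl{t+c_j}_\tau$, so $S_{t',0}\ne S_{t,0}$. Therefore $P$ is finite. Equivalently, $c$ has finitely many residues modulo $\tau$.

It follows that $\big(c_k\bmod\tau,\ (S_{t,k})_{t\in P}\big)$ takes finitely many values. Choose $k<k'$ at which it takes the same value, and put $\Delta=c_{k'}-c_k\in\tau\N$. Then
\[
\fl{t+c_{k'+j}-\Delta}_\tau=\fl{t+c_{k+j}}_\tau\qquad\text{for all }t\in P,\ j\ge1 .
\]
If $c_{k'+j}-\Delta$ and $c_{k+j}$ were different, some $t\in P$ would move the larger of them into $\tau\Z$, and the two sides would differ. Hence $c_{j+k'-k}=c_j+\Delta$ for all $j>k$. A common multiple of the periods found for $a$ and $b$ gives \eqref{eq:per}. If $b$ is infinite, its part of \eqref{eq:per} is automatic.
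\end{proof}

\begin{remark}
The obstruction can persist when only $x$ is observed. Let $a_1\ge\tau$ and $K=\{1\}$, and take $\dot{\mathbf x}=-\kappa_c\mathbf x$, $\mathbf x^+=\mathbf x+1$, with $\ee^{-\kappa_c\tau}\le1/4$. All reachable $x$ lie in $[0,4/3]$. A state with flag $1$ can only flow. From a state with flag $0$, a flow gives $x^+\le1/3$, and a jump gives $x^+\ge1$. So two runs that start with flag $1$, and whose values of $x$ always differ by less than $2/3$, have the same flags. The proof above uses only states with flag $1$ and equality of flags. For this system, Theorem \ref{thm:nec} therefore holds with output $x$ alone and with $1/3$ in place of $1/2$.\hfill$\diamond$
\end{remark}

For standard profiles, the obstruction also persists under a much weaker requirement on the model, which involves initial states only.

\begin{proposition}\label{prop:trace}
Suppose that a finite transition system, with states labeled $0$ or $1$, generates from its initial states exactly the infinite flag sequences of $T_\tau(\Sigma)$. Then $\tau_a,\tau_b\in\tau\Q\cup\{\infty\}$.
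\end{proposition}

\begin{proof}
A finite path in a finite graph decomposes into simple cycles and a remainder of bounded length. So the largest upper density and the smallest lower density of the label $1$ along infinite paths are means of simple cycles. Both are therefore rational.

A run of $T_\tau(\Sigma)$ from an initial state, with $N$ jumps and $F$ flows, satisfies $a_N/\tau-1\le F\le b_{N+1}/\tau+1$. Hence its upper density is at most $\tau/(\tau+\tau_a)$, and its lower density is at least $\tau/(\tau+\tau_b)$. The earliest run attains the first bound. The second is attained by the latest run, or by the run without jumps if $b$ is infinite. So both numbers are rational.
\end{proof}

We can now say exactly what the Lyapunov data of \cite{SGZ} guarantee.

\begin{corollary}\label{cor:rates}
Fix a profile and constants $\kappa_c\in\R$, $\kappa_d>0$. Let $\mathcal C$ be the class of impulsive systems with this profile that satisfy Assumption \ref{as:V} with these constants.
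\begin{itemize}
\item[(i)] Every $\Sigma\in\mathcal C$ has finite $\eps$-complete models for all $\eps>0$ if and only if \eqref{eq:rate} holds and the profile is $\tau$-periodic.
\item[(ii)] Suppose only that \eqref{eq:rate} holds. Then for every $\Sigma\in\mathcal C$ and $\eps>0$, there are a finite $\hat T$ and an alternating simulation function from $\hat T$ to $T_\tau(\Sigma)$ with the following property. One of its sublevel sets is an $\eps$-approximate alternating simulation relation that relates every state of $T_\tau(\Sigma)$ to a state of $\hat T$, and initial states to initial states.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Sufficiency follows from Lemma \ref{lem:W} and Theorem \ref{thm:main}. For necessity, consider
\[
\dot{\mathbf x}=-\kappa_c\mathbf x+1,\qquad\mathbf x^+=\kappa_d\mathbf x+1,\qquad K=\{0\}.
\]
This system belongs to $\mathcal C$, with $V=|x-x'|$. By Theorem \ref{thm:nec} the profile is $\tau$-periodic, so $\tau_a<\infty$. The reachable values of $x$ are bounded, because each is within $\eps$ of an output of a finite model.

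Suppose that \eqref{eq:rate} fails at a finite $\lambda\in\{\tau_a,\tau_b\}$, and let $c$ be the corresponding sequence $a$ or $b$. By \eqref{eq:per}, $|c_j-j\lambda|\le C_0$ for some $C_0$. Along the run with $t_j=c_j$, the state after the $j$-th jump is at least
\[
\sum_{i=1}^j\kappa_d^{\,j-i}\ee^{-\kappa_c(c_j-c_i)}\ge j\,\ee^{-2|\kappa_c|C_0},
\]
which is unbounded. In the remaining case, $\tau_b=\infty$ and $\kappa_c\le0$. The run from $t_0=0$ without jumps then has $\mathbf x(t)\ge t$. Both cases contradict boundedness.

(ii) Take $\lambda_a,\lambda_b,C_0$ as in \eqref{eq:outer}. Consider the standard profile over $\R$ with averages $\lambda_a,\lambda_b$ and $J_a=J_b=C_0$. It is $\tau$-periodic and satisfies \eqref{eq:rate}. By \eqref{eq:outer}, it allows every history and every step of the given profile. Apply Theorem \ref{thm:main} to the system with this larger profile, and restrict $\VV_1$ to the states of $T_\tau(\Sigma)$. The restriction is still an alternating simulation function, because \eqref{eq:q1} quantifies universally over the concrete successors.
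\end{proof}

The next result compares our construction with all complete models of the same system.

\begin{theorem}\label{thm:size}
Let $\Sigma$ be incrementally exponentially stable, with a $\tau$-periodic profile. Let $N^*(\eps)$ be the least number of states of an $\eps$-complete model of $T_\tau(\Sigma)$. There is a constant $C^*$, depending only on $\Sigma$ and $\tau$, such that for every $\eps\in(0,1/2)$ some choice of $\eta=\mu$ makes $\hat T_\tau(\Sigma)$ an $\eps$-complete model with at most $C^*N^*(\eps)$ states.
\end{theorem}

\begin{proof}
Use the certificate of Lemma \ref{lem:W}(ii), and set $\mu=\eta$. The right side of \eqref{eq:eps} is then $C_1\eta$ for a constant $C_1$. Take $M=\lceil C_1\tau/\eps\rceil$. Then $C_1\eta\le\eps$, so the model is $\eps$-complete. Also $\eps/\eta\le C_1+1/(2\tau)$.

Take an $\eps$-complete model with $N^*(\eps)$ states. The sets of partners of its states cover $X$. By Lemma \ref{lem:partner}, on each of these sets the flag is constant, and the vectors $(x,\zeta(\omega))$ form a set of diameter at most $2\eps$. These vectors have at most $n+1+2j_1$ entries. Each set therefore meets at most
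\[
(2\eps/\eta+2)^{n+1+2j_1}\le(2C_1+1/\tau+2)^{n+1+2j_1}=:C^*
\]
cells.
\end{proof}

\begin{remark}\label{rem:range}
In Theorem \ref{thm:size}, let $\TT=\R$, let the dwell times range over $[\tau_a,\tau_b]$ with $\tau_a,\tau_b\in\tau\Q$, and let $K$ have nonempty interior. Then $N^*(\eps)=\Theta(\eps^{-n-1})$. Indeed, put $y=t_k-\fl{\theta}_\tau\in[-\tau_b,\tau)$. We have $\phi=\max\{y,0\}$, $e_j=\max\{y+j\tau_a,\phi+(j-1)\tau_a\}$ and $l_j=y+j\tau_b$. These are $1$-Lipschitz functions of $y$, so there are $O(\eta^{-n-1})$ cells. Conversely, the outputs of the initial states fill $K\times[0,\tau)\times\{1\}$, and each must lie within $\eps$ of an output of the model.\hfill$\diamond$
\end{remark}

Finally, the two relations in Theorem \ref{thm:main} cannot always be merged into one, whatever the construction.

\begin{proposition}\label{prop:nobis}
Let $\TT=\R$, and let $a_j=j\tau-J$ and $b_j=2j\tau$ for $j\ge1$, where $J/\tau\in(0,1)$ is irrational. This profile is $\tau$-periodic. However, no system with this profile has an $\eps$-bisimilar model with countably many states and $\eps<1/2$.
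\end{proposition}

\begin{proof}
The profile is standard, with $\tau_a=\tau$ and $\tau_b=2\tau$, so it is $\tau$-periodic. Suppose that such a model exists. Then two initial states, with initial times $t<t'$, have a common partner. Since $R_1=R_2$, the first paragraph of the proof of Lemma \ref{lem:partner} gives more than before. Any step of \emph{either} state can be answered by a step of the other with the same flag, so that the successors again have a common partner.

Put $s_{2i}=i(3\tau-J)$ and $s_{2i+1}=s_{2i}+\tau-J$. The gaps of this sequence alternate between $\tau-J$ and $2\tau$. Two consecutive gaps add up to at least $2\tau$, so $s_{i+j}-s_i\ge a_j$ for all $i,j$. We build two runs with the same flags whose impulse times satisfy
\begin{equation}\label{eq:apart}
t_i\le t+s_i,\qquad t_i'\ge t'+s_i .
\end{equation}
This holds for $i=0$. Suppose that it holds up to index $k$, and that both runs have just had their impulse of index $k$.
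\begin{itemize}
\item If $k$ is even, follow the earliest run of the first history up to its next impulse. Then $t_{k+1}=\max_i(t_i+a_{k+1-i})\le t+s_{k+1}$. Any answer satisfies $t_{k+1}'\ge t_k'+a_1\ge t'+s_{k+1}$.
\item If $k$ is odd, follow the latest run of the second history up to its next impulse. Then $t_{k+1}'=t_k'+2\tau\ge t'+s_{k+1}$. Any answer satisfies $t_{k+1}\le t_k+2\tau\le t+s_{k+1}$.
\end{itemize}
Equality of the flags gives $\fl{t_i}_\tau=\fl{t_i'}_\tau$ for all $i$. By \eqref{eq:apart}, no interval $(t+s_{2i},\,t'+s_{2i}]$ contains a multiple of $\tau$. This is impossible, because the numbers $s_{2i}$ are dense modulo $\tau$.
\end{proof}

\section{Case study: A storage-delivery process with asynchronous arrivals}

We revisit the second parameter set of the storage-delivery example in \cite{SGZ}:
\[
\dot{\mathbf x}=-0.3\,\mathbf x+15u,\qquad\mathbf x^+=1.01\,\mathbf x+15u,\qquad u\in\{-1,0,1\},\qquad\tau=0.2 .
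\]
Here $\mathbf x$ is the stock, and the impulses are truck arrivals. We take $K=[50,75]$. Assumption \ref{as:V} holds with $V=|x-x'|$, $\kappa_c=0.3$ and $\kappa_d=1.01$. Condition \eqref{eq:rate} becomes $\tau_a>\ln(1.01)/0.3\approx0.0332$. When it holds, Lemma \ref{lem:W}(iii) gives incremental exponential stability. The analysis in \cite{SGZ} covers the dwell times $1$, $1.2$ and $1.4$. With $\TT=\R$ we obtain the following.
\begin{itemize}
\item \textbf{Case 1}: dwell times anywhere in $[1,1.4]$. There are $\eps$-bisimilar models with $O(\eps^{-2})$ states, and no $\eps$-complete model has a smaller order (Theorem \ref{thm:main} and Remark \ref{rem:range}).
\item \textbf{Case 2}: average dwell time $\tau_a=0.05$, with any burst allowance $J_a\ge0$ and no upper bound. Several trucks may arrive in one sampling period, and arrivals may stop altogether. Finite $\eps$-bisimilar models exist for all $\eps>0$ (Theorem \ref{thm:main}).
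\item \textbf{Case 3}: $a_j=0.2j-0.1\sqrt2$ and $b_j=0.4j$. Finite $\eps$-complete models exist for all $\eps>0$, but none is $\eps$-bisimilar for $\eps<1/2$ (Proposition \ref{prop:nobis}).
\item \textbf{Case 4}: dwell times anywhere in $[1,\sqrt2]$. Finite models from which controllers can be refined exist at every precision (Corollary \ref{cor:rates}(ii)). No finite model is $\eps$-complete for $\eps<1/2$ (Theorem \ref{thm:nec}), and none has exactly the flag sequences of the system (Proposition \ref{prop:trace}).
\end{itemize}

\section{Conclusion}

Symbolic models of impulsive systems do not require the impulses to be synchronized with the controller. For incrementally stable systems with compact sets of inputs and initial states, and with outputs that record the events, finite complete models of every precision exist exactly when the profile is $\tau$-periodic. In the exponentially stable case, the construction given here is minimal up to a constant factor. For bisimilar models we gave two sufficient conditions and a counterexample. We have not characterized the two-sided profiles that admit them.

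\begin{thebibliography}{99}

\bibitem{Tabu} P. Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

\bibitem{Angeli} D. Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Automat. Control}, vol. 47, 2002.

\bibitem{PGT} G. Pola, A. Girard, and P. Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol. 44, 2008.

\bibitem{PT} G. Pola and P. Tabuada, ``Symbolic models for nonlinear control systems: Alternating approximate bisimulations,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.

\bibitem{GPT} A. Girard, G. Pola, and P. Tabuada, ``Approximately bisimilar symbolic models for incrementally stable switched systems,'' \emph{IEEE Trans. Automat. Control}, vol. 55, 2010.

\bibitem{KSH} K. Kido, S. Sedwards, and I. Hasuo, ``Bounding errors due to switching delays in incrementally stable switched systems,'' arXiv:1712.06311.

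\bibitem{SGZ} A. Swikir, A. Girard, and M. Zamani, ``Symbolic models for a class of impulsive systems,'' \emph{IEEE Control Systems Letters}, vol. 5, 2021; arXiv:2005.08409.

\bibitem{BSJS} S. Belamfedel Alaoui, A. Saoud, P. Jagtap, and A. Swikir, ``Symbolic models for interconnected impulsive systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023; arXiv:2312.17006.

\bibitem{Diss} ``Finite abstractions of network of impulsive systems using dissipativity approach,'' preprint, arXiv:2412.16180, 2024.

\bibitem{HLT} J. P. Hespanha, D. Liberzon, and A. R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol. 44, 2008.

\bibitem{TCN} L. Thiele, S. Chakraborty, and M. Naedele, ``Real-time calculus for scheduling hard real-time systems,'' in \emph{Proc. IEEE ISCAS}, 2000.

\bibitem{MA} M. Moy and K. Altisen, ``Arrival curves for real-time calculus: The causality problem and its solutions,'' in \emph{Proc. TACAS}, 2010.

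\bibitem{BT} A. Bouillard and \'E. Thierry, ``An algorithmic toolbox for network calculus,'' \emph{Discrete Event Dyn. Syst.}, vol. 18, 2008.

\bibitem{ALM} K. Altisen, Y. Liu, and M. Moy, ``Performance evaluation of components using a granularity-based interface between real-time calculus and timed automata,'' arXiv:1006.5095.

\bibitem{AD} R. Alur and D. L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput. Sci.}, vol. 126, 1994.

\bibitem{HHK} M. R. Henzinger, T. A. Henzinger, and P. W. Kopke, ``Computing simulations on finite and infinite graphs,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{Sontag} E. D. Sontag, ``Comments on integral variants of ISS,'' \emph{Systems Control Lett.}, vol. 34, 1998.

\bibitem{MH} M. Morse and G. A. Hedlund, ``Symbolic dynamics,'' \emph{Amer. J. Math.}, vol. 60, 1938.

\end{thebibliography}

\end{document}
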